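# Accelerating Matrix Games and Regression with Entrywise Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast first-order methods for zero-sum games and linear regression come in two kinds. Sampling methods pay only once for reading the data matrix $A$, but converge at an unaccelerated rate. Accelerated methods multiply their better rate by a power of the number of nonzero entries $\mathrm{nnz}(A)$, or of the dimension. We show that the two advantages can be combined. We solve a zero-sum game with entries in $[-1,1]$ and at most $s$ nonzeros per row and column, to accuracy $\varepsilon$, in expected time $\tilde O(\mathrm{nnz}(A)+s^{3/2}/\varepsilon)$. The best previous bound of this type is $\tilde O(\mathrm{nnz}(A)+\sqrt{\mathrm{nnz}(A)\,s}/\varepsilon)$, due to Carmon, Jin, Sidford and Tian. For least squares with $A^\top A\succeq\sigma I$, we obtain $\tilde O(\mathrm{nnz}(A)+S/\sqrt\sigma)$, where $S$ is the sum of the $\ell_{2/3}$ quasi-norms of the rows and columns. Up to logarithms, our general bounds are never worse than the corresponding bounds of Carmon et al., and they can be polynomially better. Both results come from one method, in which each matrix entry stores a copy of the coordinate it multiplies and refreshes that copy at its own rate.

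## 1 Introduction

Many learning problems reduce to a bilinear interaction through a data matrix $A\in\mathbb R^{n\times d}$. We consider two standard examples. The first is the zero-sum game

$$
v^\star=\min_{x\in\Delta_d}\max_{y\in\Delta_n}y^\top Ax, \tag{1}
$$

where $\Delta_d$ is the probability simplex. It includes $\ell_1$-margin maximization, the problem behind boosting. A pair $(x,y)\in\Delta_d\times\Delta_n$ is an *$\varepsilon$-equilibrium* if $\max_i(Ax)_i-\min_j(A^\top y)_j\le\varepsilon$.

The second is least squares,

$$
\min_{x\in\mathbb R^d}\tfrac12\|Ax-b\|^2,\qquad A^\top A\succeq\sigma I,\quad \sigma>0, \tag{2}
$$

together with its extension to other losses and regularizers.

We write $A_{i:}$ and $A_{:j}$ for rows and columns, and assume that none of them is zero. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We also use $\|A\|_{\max}=\max_{ij}|A_{ij}|$ and $\|a\|_{2/3}=(\sum_j|a_j|^{2/3})^{3/2}$. The notation $\tilde O$ hides factors polylogarithmic in the dimensions, the relative accuracy and the condition number.

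### 1.1 Full-Gradient Methods

Mirror-prox [Nemirovski, 2004] and smoothing [Nesterov, 2005] solve (1) in time $\tilde O(\mathrm{nnz}(A)\|A\|_{\max}/\varepsilon)$. Conjugate gradients solve (2) in time $\tilde O(\mathrm{nnz}(A)\|A\|/\sqrt\sigma)$. We call the dependences $1/\varepsilon$ and $1/\sqrt\sigma$ *accelerated*. These methods read the whole matrix in each iteration.

### 1.2 Sampling

Grigoriadis and Khachiyan [1995] and Clarkson et al. [2012] replace matrix–vector products by sampled rows and columns. Carmon et al. [2020] sample single entries and solve (1) in time $\tilde O(\mathrm{nnz}(A)+L_{\rm g}^2/\varepsilon^2)$, where

$$
L_{\rm g}=\max\Big\{\max_i\|A_{i:}\|,\ \max_j\|A_{:j}\|\Big\}.
$$

The input size is now additive, but the rate is not accelerated.

### 1.3 Variance Reduction

Variance reduction restores acceleration for saddle-point problems [Balamurugan and Bach, 2016; Carmon et al., 2019; Alacaoglu and Malitsky, 2022]. The sharpest entrywise bounds we know are those of Carmon et al. [2020]:

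$$
\tilde O\Big(\mathrm{nnz}(A)+\frac{\sqrt{\mathrm{nnz}(A)}\,L_{\rm g}}{\varepsilon}\Big)\ \text{ for (1)},\qquad
\tilde O\Big(\mathrm{nnz}(A)+\frac{\sqrt{\mathrm{nnz}(A)}\,L_{\rm r}}{\sqrt\sigma}\Big)\ \text{ for (2)}. \tag{3}
$$

Here $L_{\rm r}^2=\max\{\sum_i\|A_{i:}\|_1^2,\sum_j\|A_{:j}\|_1^2\}$. The factor $\sqrt{\mathrm{nnz}(A)}$ comes from balancing cheap sampled steps against exact products at a common reference point.

### 1.4 Numerical Sparsity

Gupta and Sidford [2018] ask for regression running times governed by the input size and by numerical measures of the matrix, so that tiny entries cost little beyond being read. Their unaccelerated bound is additive in $\mathrm{nnz}(A)$. Their accelerated bound multiplies $1/\sqrt\sigma$ by a power of $\mathrm{nnz}(A)$, as does the ridge regression bound of Braverman et al. [2021]. Accelerated row sampling [Allen-Zhu et al., 2016] pays for every nonzero of a sampled row, however small.

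### 1.5 Other Regimes

Interior-point and sketching methods are preferable at very high accuracy or for certain dense matrices [Cohen et al., 2021; Dereziński and Sidford, 2025]. Ball acceleration helps for unbalanced dense games [Carmon et al., 2024]. Karmarkar et al. [2025] reduce the number of full matrix–vector products below $1/\varepsilon$. These guarantees involve additional polynomial factors of the dimension or polynomially many passes over $A$, and are in general incomparable with ours.

## 2 Contributions

The results above leave the following question open: *can one keep the accelerated rate while paying for the size of the input only additively?* We answer yes for both (1) and (2).

Sort the nonzero entries of each row and each column by decreasing magnitude, breaking ties arbitrarily. Let $\mathrm{row}(i,j)$ and $\mathrm{col}(i,j)$ be the positions of $A_{ij}$ in its row and in its column. Define

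$$
B_{ij}=|A_{ij}|\sqrt{\mathrm{row}(i,j)+\mathrm{col}(i,j)},\qquad
S(A)=\sum_i\|A_{i:}\|_{2/3}+\sum_j\|A_{:j}\|_{2/3}, \tag{4}
$$

with $B_{ij}=0$ when $A_{ij}=0$.

- **Games.** We find an $\varepsilon$-equilibrium in expected time $\tilde O(\mathrm{nnz}(A)+\|B\|/\varepsilon)$. If rows and columns have at most $s$ nonzeros, then $\|B\|\le\sqrt2\,s^{3/2}\|A\|_{\max}$. To our knowledge, this is the first $1/\varepsilon$ bound for general sparse games whose coefficient is independent of the size of the game.

- **Regression.** We solve (2) in expected time $\tilde O(\mathrm{nnz}(A)+S(A)/\sqrt\sigma)$. The result extends to smooth losses with separable strongly convex regularizers.

- **A common analysis.** Both bounds follow from one theorem that allows a separate, state-dependent sampling rate for each entry.

The next proposition shows that our bounds always recover (3).

**Proposition 2.1.** For every matrix $A$:

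1. $\|B\|\le\sqrt{2\,\mathrm{nnz}(A)}\,L_{\rm g}$ and $S(A)\le2\sqrt{\mathrm{nnz}(A)}\,L_{\rm r}$.
2. $\|B\|\le\sqrt2\max\{\max_i\|A_{i:}\|_{2/3},\max_j\|A_{:j}\|_{2/3}\}$.

The table compares the term added to $\mathrm{nnz}(A)$ for $n\times n$ matrices, omitting logarithms.

| Problem | Matrix | Carmon et al. [2020] | This work |
|---|---|---|---|
| Game | $s$ entries $\pm1$ per row and column | $\sqrt n\,s/\varepsilon$ | $s^{3/2}/\varepsilon$ |
| Game | $A_{ij}=\pm(1+\lvert i-j\rvert)^{-2}$ | $n/\varepsilon$ | $1/\varepsilon$ |
| Least squares | $A_{ij}=\pm(1+\lvert i-j\rvert)^{-2}$ | $n^{3/2}/\sqrt\sigma$ | $n/\sqrt\sigma$ |

For constant $s$, the accuracy guaranteed in nearly linear time improves from $n^{-1/2}$ to $n^{-1}$.

Our results are upper bounds, and we do not claim matching lower bounds. Time is measured in the real-arithmetic model, where $\exp$, $\log$ and drawing a uniform random number have unit cost. Like (3), our regression bound involves both rows and columns, so row-based methods can be faster on very tall matrices.

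## 3 Preliminaries

Let $J\in\mathbb R^{N\times N}$ be nonzero and skew-symmetric, and let $\Psi(z)=\sum_k\psi_k(z_k)$ be convex. We seek $z^\star$ such that

$$
\langle Jz^\star,z-z^\star\rangle+\Psi(z)-\Psi(z^\star)\ge0\qquad\text{for all }z. \tag{5}
$$

A saddle point of $y^\top Ax+\Psi_1(x)-\Psi_2(y)$ solves (5) with $z=(x,y)$, $Jz=(A^\top y,-Ax)$ and $\Psi=\Psi_1+\Psi_2$.

We use one of two kernels $\varphi$:

- the *quadratic kernel* $\varphi(a)=a^2/2$ on $I=\mathbb R$;
- the *entropy kernel* $\varphi(a)=a\log a-a$ on $I=[\eta,1]$, where $0<\eta<1$.

The associated divergence is $D(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)$. The number $\mu>0$ denotes the strong convexity of $\Psi$ relative to $\varphi$ (Assumption 1).

### 3.1 Method's description

Let $E=\{(k,l):J_{kl}\ne0\}$. We call $l$ the *source* of the entry $e=(k,l)$. Skew-symmetry implies $k\ne l$, and the reversed entry $e'=(l,k)$ also lies in $E$.

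Each entry stores a possibly outdated copy $m_e\in I$ of its source coordinate. It also has a fixed weight $w_e>0$, and the weights satisfy

$$
W_l:=\sum_{k:(k,l)\in E}w_{(k,l)}\le1\qquad\text{for every }l. \tag{6}
$$

The state of the method consists of the copies $m$ and a vector $\theta\in\mathbb R^N$. The copies define a lower model of $\Psi$, and the model defines the iterate:

$$
\Psi_m(u)=\Psi(u)-\frac\mu3\sum_{e=(k,l)\in E}w_eD(u_l,m_e),\qquad
z=\arg\max_u\{\langle\theta,u\rangle-\Psi_m(u)\}. \tag{7}
$$

> **Algorithm 1: Entrywise Dual Averaging**
>
> **Input:** $z^0$, $\theta^0\in\partial\Psi(z^0)$, weights $w_e$, rates $r_e$, horizon $T$.
>
> **Initialization:** $\theta=\theta^0$, and $m_{(k,l)}=z^0_l$ for all $(k,l)\in E$.
>
> For continuous time $t\in[0,T]$, with $z$ always given by (7):
>
> 1. Between updates, $\dot\theta=-\theta-g$, where $g_k=\sum_lJ_{kl}m_{(k,l)}$.
> 2. Each entry $e=(k,l)$ is updated at random times, at rate $r_e$. With all right-hand sides evaluated just before the update, set
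> $$\theta_k\leftarrow\theta_k-\frac{J_{kl}(z_l-m_e)}{r_e},\qquad m_e\leftarrow z_l .$$
>
> **Output:** $z(T)$.

No time discretization is needed. For each coordinate $k$, we store the last time $t_0$ it was touched, together with $\theta_k(t_0)$, $g_k$, $W_k$ and the sum of $w_e\varphi'(m_e)$ over the entries with source $k$. Until $k$ is next touched,

$$
\theta_k(t)=-g_k+(\theta_k(t_0)+g_k)e^{-(t-t_0)} .
$$

An update therefore requires $O(1)$ arithmetic operations and $O(1)$ scalar maximizations from (7).

The method builds on several known ideas.

- Adding an increment to a stored sum, and the same increment divided by its probability to the iterate, is the SAGA rule [Defazio et al., 2014]. Chambolle et al. [2018] and Grudzień et al. [2023] combine this rule with importance sampling in accelerated primal–dual methods.
- Formula (7) is dual averaging [Nesterov, 2009] with lower models anchored at stored points, as in MISO [Mairal, 2015]. The anchors serve the same purpose as the pull toward the snapshot in Allen-Zhu [2017] and Alacaoglu and Malitsky [2022].
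- Exactly simulated continuous time follows Even et al. [2021]. Iterate-dependent entry sampling appears in Carmon et al. [2020].

The new feature is that each entry pays for its own sampling noise through its own term in (7). The entries then need no common reference point or refresh frequency.

### 3.2 Assumptions

**Assumption 1** (Relative strong convexity). Each $\psi_k$ is proper and closed, its domain lies in $I$, and $\psi_k-\mu\varphi$ is convex. Each scalar maximization in (7) takes $O(1)$ time.

Both kernels satisfy $\varphi''\ge1$ on $I$. Hence (5) is a strongly monotone problem and has a unique solution.

The second assumption concerns the rates. We will construct rates that satisfy it.

**Assumption 2** (Rate inequality). The rates are bounded measurable functions of the state, with $r_e\ge1$. In every state and for every $e=(k,l)$, the increment $\delta_e=J_{kl}(z_l-m_e)$ satisfies

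$$
\max_{a\in I}\Big\{-\frac{\delta_e}{r_e}(a-z_k)-\frac{2\mu}3D(a,z_k)\Big\}+\frac{\mu w_e}{3r_e}D(z_l,m_e)
\le\frac{\mu w_e}3\min_{a\in I}\big\{D(a,m_e)+D(a,z_l)\big\}. \tag{8}
$$

The two terms on the left measure the sampling noise and the error of the lower model. The right-hand side measures the gain from refreshing the copy.

## 4 General Sampling Rates

**Theorem 4.1.** Let (6) and Assumptions 1 and 2 hold. Then the Lyapunov function

$$
V=\max_u\{\langle\theta,u-z^\star\rangle-\Psi_m(u)\}+\Psi(z^\star)
$$

starts at $V_0=\Psi(z^\star)-\Psi(z^0)-\langle\theta^0,z^\star-z^0\rangle$ and satisfies $\mathbb E V_t\le e^{-t}V_0$. Moreover,

$$
\mathbb E\Big[2\sum_kD(z^\star_k,z_k(t))+\sum_{e=(k,l)}w_eD(z_l^\star,m_e(t))\Big]\le\frac{3V_0}{\mu}e^{-t}. \tag{9}
$$

A logarithmic horizon thus suffices. The expected number of updates is $\int_0^T\mathbb E\sum_er_e\,dt$, so it remains to satisfy (8) with a small total rate.

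## 5 Regression

For the quadratic kernel, constant rates are enough.

**Lemma 5.1.** With the quadratic kernel, the rates $r_e=4+5|J_{kl}|/(\mu\sqrt{w_e})$ satisfy Assumption 2.

By Hölder's inequality, the sum of these rates is smallest when $w_{(k,l)}$ is proportional to $|J_{kl}|^{2/3}$ within each column. This explains the exponent in (4).

**Theorem 5.2.** Let Assumption 1 hold with the quadratic kernel. Use the weights $w_{(k,l)}=|J_{kl}|^{2/3}/\sum_{k'}|J_{k'l}|^{2/3}$ and the rates of Lemma 5.1. For $T\ge1$, Algorithm 1 achieves $\mathbb E\|z(T)-z^\star\|^2\le3e^{-T}V_0/\mu$ in expected time

$$
O\Big(\Big(N+|E|+\frac1\mu\sum_l\|J_{:l}\|_{2/3}\Big)T\Big).
$$

We first apply the theorem to regularized empirical risk minimization.

**Corollary 5.3.** Let $x^\star$ minimize $\sum_if_i(A_{i:}x)+\sum_jh_j(x_j)$. Suppose each $f_i$ is convex and $\beta$-smooth, and each $h_j$ is proper, closed and $\alpha$-strongly convex. Suppose also that the scalar problems in (7) for $h_j$ and the conjugates $f_i^*$ take $O(1)$ time. Put $x^0_j=\arg\min h_j$ and $y_i^0=f_i'(0)$. For $0<\varepsilon<1$, one can compute $x$ with

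$$
\alpha\,\mathbb E\|x-x^\star\|^2\le\varepsilon\big(\|A^\top y^0\|^2/\alpha+\beta\|Ax^0\|^2\big)
$$

in expected time $O\big((\mathrm{nnz}(A)+S(A)\sqrt{\beta/\alpha})\log(6/\varepsilon)\big)$.

The scalar problems have closed forms for the squared, Huber and smoothed hinge losses, with ridge or elastic-net regularization. Next, we remove the regularizer.

**Corollary 5.4.** Let $x^\star$ solve (2), and let $\kappa=\|A\|_F^2/\sigma$. Given $\sigma$, $x^0$ and $0<\varepsilon<1$, one can compute $x$ with $\mathbb E\|A(x-x^\star)\|^2\le\varepsilon\|A(x^0-x^\star)\|^2$ in expected time

$$
O\Big(\Big(\mathrm{nnz}(A)+\frac{S(A)}{\sqrt\sigma}\Big)\log(2\kappa)\log\frac2\varepsilon\Big).
$$

## 6 Matrix Games

With the entropy kernel, an entry needs frequent updates only when its coordinates or its copy carry substantial mass.

**Lemma 6.1.** With the entropy kernel, inequality (8) holds whenever

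$$
r_e\ge\max\Big\{10+8\log\frac1\eta,\ \ \frac{3|J_{kl}|\,|z_l-m_e|}{2\mu},\ \ \frac{|J_{kl}|}\mu\sqrt{\frac{18\,z_k(z_l+m_e)}{w_e}}\Big\}.
$$

Inequality (9) controls the total mass of the iterate and of the copies. This is why the mass-dependent part of the total rate grows only logarithmically with the dimension.

### 6.1 Bilinear Problems with a Solution of Bounded Mass

For $q\in\mathbb R^N$, define

$$
G(z,u)=\langle Ju+q,z-u\rangle,\qquad
U=\{u\in[0,1]^N:\|u\|_1\le4\},\qquad
\mathrm{Gap}(z)=\max_{u\in U}G(z,u).
$$

Consider a payoff $\mathcal G(x,y)=y^\top Ax+c^\top x-b^\top y$, and take $q=(c,b)$. For $z=(x,y)$ and $u=(x',y')$, we then have $G(z,u)=\mathcal G(x,y')-\mathcal G(x',y)$.

Number the nonzero entries in each column of $J$ as $1,2,\dots$, in any order. Let $\nu_e$ be the number given to $e$. Define the symmetric matrix $M$ by

$$
M_{kl}=|J_{kl}|\sqrt{\nu_{(k,l)}+\nu_{(l,k)}}\quad\text{for }(k,l)\in E,
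$$

and $M_{kl}=0$ otherwise. If $J$ comes from $A$ and the numbering is the one in (4), then $\|M\|=\|B\|$.

**Theorem 6.2.** Let $\|J\|_{\max}\le L$, $\|q\|_\infty\le L$ and $0<\varepsilon\le L$. Suppose some $z^\circ\in U$ satisfies $G(z,z^\circ)\ge0$ for all $z\in[0,1]^N$. Then Algorithm 1, with the parameters of Appendix D.2, returns $z\in(0,1]^N$ with $\mathrm{Gap}(z)\ge0$ and $\mathbb E\,\mathrm{Gap}(z)\le\varepsilon$. Its expected running time is

$$
O\Big((N+|E|)\,\ell^3+\frac{\|M\|}{\varepsilon}\,\ell^{9/2}\Big),\qquad \ell=\log\frac{NL}{\varepsilon}.
$$

**Corollary 6.3.** Suppose the linear program $\mathrm{OPT}=\min\{c^\top x:Ax\le b,\ x\ge0\}$ has an optimal primal–dual pair with $\|x^\circ\|_1\le R_x$ and $\|y^\circ\|_1\le R_y$, for known $R_x,R_y>0$. In expected time $\tilde O(\mathrm{nnz}(A)+R_xR_y\|B\|/\varepsilon)$, one can compute $x\ge0$ with

$$
\mathbb E\max\Big\{0,\ c^\top x-\mathrm{OPT},\ R_y\max_i(Ax-b)_i\Big\}\le\varepsilon .
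$$

### 6.2 Zero-Sum Games

The two simplex constraints in (1) add a dense row and a dense column to the matrix. If their entries had unit size, Theorem 6.2 would charge $(n+d)/\varepsilon$ for them. However, both Lagrange multipliers equal $v^\star$. Once $v^\star$ is known to within $\gamma$, the new entries can have size $O(\gamma)$, and reaching accuracy $\gamma$ costs only $\tilde O(n+d)$ more. Halving $\gamma$ repeatedly gives our main result.

**Theorem 6.4.** There is a randomized algorithm that, given $A$ and $0<\varepsilon\le\|A\|_{\max}$, returns an $\varepsilon$-equilibrium of (1) with probability one, in expected time

$$
\tilde O\Big(\mathrm{nnz}(A)+\frac{\|B\|}{\varepsilon}\Big).
$$

Proposition 2.1(2) immediately gives the sparse case.

**Corollary 6.5.** If every row and column of $A$ has at most $s$ nonzero entries, the expected time is $\tilde O(\mathrm{nnz}(A)+s^{3/2}\|A\|_{\max}/\varepsilon)$.

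For dense $n\times n$ games, this recovers the bound $\tilde O(n^2+n^{3/2}\|A\|_{\max}/\varepsilon)$ of Carmon et al. [2019].

---

# Supplementary Materials

## A Basic Inequalities

### A.1 Three-point inequality

Suppose $F-\lambda\sum_k\varphi(u_k)$ is convex, the domain of $F$ lies in $I^N$, and $z$ minimizes $F$. Optimality says that $(-\lambda\varphi'(z_k))_k$ is a subgradient of this convex function at $z$. Hence

$$
F(u)\ge F(z)+\lambda\sum_kD(u_k,z_k)\qquad\text{for all }u. \tag{10}
$$

### A.2 Entropy inequalities

For the entropy kernel, $D(a,b)=a\log(a/b)-a+b$. Write $H(a,b)=(\sqrt a-\sqrt b)^2$. For $a,b,c\in[\eta,1]$,

$$
H(a,b)\le D(a,b)\le\Big(5+4\log\frac1\eta\Big)H(a,b), \tag{11}
$$

$$
D(c,a)+D(c,b)=2D(c,\sqrt{ab})+H(a,b)\ge H(a,b), \tag{12}
$$

$$
a\le2b+2H(a,b). \tag{13}
$$

The lower bound in (11) follows from $\log(a/b)\ge2(1-\sqrt{b/a})$. For the upper bound, put $\rho=\sqrt{a/b}$. Then $D/b=2\rho^2\log\rho-\rho^2+1$ and $H/b=(\rho-1)^2$.

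- If $\rho\le2$, the inequality $\log\rho\le\rho-1$ gives $D\le(2\rho+1)H\le5H$.
- If $\rho\ge2$, then $D/b\le\rho^2\log(a/b)\le4(\rho-1)^2\log(1/\eta)$.

Identity (12) follows by expanding both sides. Inequality (13) follows by squaring $\sqrt a=\sqrt b+(\sqrt a-\sqrt b)$.

Finally, for $|\zeta|\le\lambda$,

$$
\sup_{a>0}\{\zeta(a-b)-\lambda D(a,b)\}=\lambda b\big(e^{\zeta/\lambda}-1-\zeta/\lambda\big)\le\frac{b\zeta^2}\lambda . \tag{14}
$$

The supremum is attained at $a=be^{\zeta/\lambda}$.

### A.3 Proof of Proposition 2.1

Since $\mathrm{row}(i,j)\le\mathrm{nnz}(A_{i:})$ and $\mathrm{col}(i,j)\le\mathrm{nnz}(A_{:j})$,

$$
\|B\|^2\le\|B\|_F^2\le\sum_i\mathrm{nnz}(A_{i:})\|A_{i:}\|^2+\sum_j\mathrm{nnz}(A_{:j})\|A_{:j}\|^2\le2\,\mathrm{nnz}(A)L_{\rm g}^2 .
$$

Hölder's inequality gives $\|a\|_{2/3}\le\sqrt{\mathrm{nnz}(a)}\,\|a\|_1$. Summing over rows and applying Cauchy–Schwarz gives $\sum_i\|A_{i:}\|_{2/3}\le\sqrt{\mathrm{nnz}(A)}L_{\rm r}$. The same holds for columns, which proves part 1.

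For part 2, let $Q$ be the largest $\ell_{2/3}$ quasi-norm of a row or column. Because the entries are sorted, both $\mathrm{row}(i,j)|A_{ij}|^{2/3}$ and $\mathrm{col}(i,j)|A_{ij}|^{2/3}$ are at most $Q^{2/3}$. Thus $B_{ij}\le\sqrt2\,Q^{1/3}|A_{ij}|^{2/3}$. Every row sum and column sum of $B$ is therefore at most $\sqrt2Q$, and so $\|B\|\le\sqrt2Q$. ∎

## B Proof of Theorem 4.1

By (6) and Assumption 1, the function $\Psi_m(u)-\frac{2\mu}3\sum_k\varphi(u_k)$ is convex. In particular, $\Psi_m$ is strongly convex. So $z$ is well defined, and $V$ is continuously differentiable in $\theta$ with gradient $z-z^\star$. Applying (10) to $\Psi_m-\langle\theta,\cdot\rangle$ gives

$$
\langle\theta,u-z^\star\rangle-\Psi_m(u)+\Psi(z^\star)\le V-\frac{2\mu}3\sum_kD(u_k,z_k)\qquad\text{for all }u. \tag{15}
$$

Taking $u=z^\star$, we obtain

$$
V\ge\frac{2\mu}3\sum_kD(z_k^\star,z_k)+\frac\mu3\sum_{e=(k,l)}w_eD(z^\star_l,m_e)\ge0. \tag{16}
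$$

**Initial value.** The point $z^0$ minimizes $\Psi-\langle\theta^0,\cdot\rangle$. By (10) with $\lambda=\mu$ and by (6), it also minimizes $\Psi_m-\langle\theta^0,\cdot\rangle$ for the initial copies. Since $\Psi_m(z^0)=\Psi(z^0)$, the formula for $V_0$ follows.

**One update.** Let $V^e$ be the value of $V$ after an update of $e=(k,l)$. The update changes the function maximized in $V$ by

$$
-\frac{\delta_e}{r_e}(u_k-z_k^\star)-\frac{\mu w_e}3\big[D(u_l,m_e)-D(u_l,z_l)\big].
$$

Add this to (15), and keep only the divergences in coordinates $k$ and $l$. As $k\ne l$, the maximization over $u$ separates:

$$
\begin{aligned}
V^e-V\le{}&-\frac{\delta_e}{r_e}(z_k-z_k^\star)+\max_{a\in I}\Big\{-\frac{\delta_e}{r_e}(a-z_k)-\frac{2\mu}3D(a,z_k)\Big\}\\
&-\frac\mu3\min_{a\in I}\big\{w_eD(a,m_e)+(2-w_e)D(a,z_l)\big\}.
\end{aligned}
$$

Since $2-w_e\ge w_e$, inequality (8) yields

$$
r_e(V^e-V)\le-\delta_e(z_k-z_k^\star)-\frac{\mu w_e}3D(z_l,m_e). \tag{17}
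$$

**Expected drift.** The generator of the process, applied to $V$, is

$$
\mathcal LV=-\langle\theta+g,z-z^\star\rangle+\sum_er_e(V^e-V).
$$

We have $g_k+\sum_l\delta_{(k,l)}=(Jz)_k$. Summing (17) and using the definition of $\Psi_m$ gives

$$
\mathcal LV\le-\langle\theta,z-z^\star\rangle-\langle Jz,z-z^\star\rangle-\Psi(z)+\Psi_m(z).
$$

Skew-symmetry and (5) give $\langle Jz,z-z^\star\rangle=\langle Jz^\star,z-z^\star\rangle\ge\Psi(z^\star)-\Psi(z)$. Therefore

$$
\mathcal LV\le-\big[\langle\theta,z-z^\star\rangle-\Psi_m(z)+\Psi(z^\star)\big]=-V .
$$

**Integration.** Let $\tau_j$ be the time of the $j$-th update. Strong convexity implies that $z$ is bounded on bounded sets of states. Since also $r_e\ge1$, the state remains in a deterministic bounded set up to time $t\wedge\tau_j$. Dynkin's formula [Davis, 1984] thus applies:

$$
\mathbb E\big[e^{t\wedge\tau_j}V_{t\wedge\tau_j}\big]=V_0+\mathbb E\int_0^{t\wedge\tau_j}e^{\tau}(V_\tau+\mathcal LV_\tau)\,d\tau\le V_0 .
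$$

The rates are bounded, so $\tau_j\to\infty$ almost surely. Since $V\ge0$, Fatou's lemma gives $\mathbb EV_t\le e^{-t}V_0$. Combining this with (16) proves (9). ∎

## C Analysis for Regression

### C.1 Proof of Lemma 5.1

Put $\zeta=z_l-m_e$. The right-hand side of (8) equals $\mu w_e\zeta^2/12$. The left-hand side equals

$$
\frac{3J_{kl}^2\zeta^2}{4\mu r_e^2}+\frac{\mu w_e\zeta^2}{6r_e}\le\mu w_e\zeta^2\Big(\frac3{100}+\frac1{24}\Big)\le\frac{\mu w_e\zeta^2}{12}.
$$

The rates are constant and at least $4$, so Assumption 2 holds. ∎

### C.2 Proof of Theorem 5.2

The error bound is (9) with $2D(a,b)=(a-b)^2$. The chosen weights satisfy $\sum_k|J_{kl}|/\sqrt{w_{(k,l)}}=\|J_{:l}\|_{2/3}$. Hence the total rate is the constant

$$
\bar r=4|E|+\frac5\mu\sum_l\|J_{:l}\|_{2/3}.
$$

Generate update times with independent exponential waiting times of rate $\bar r$. At each update, draw $e$ with probability $r_e/\bar r$ using an alias table. Initialization and output take $O(N+|E|)$ time, and each update takes $O(1)$ time. The expected number of updates is $\bar rT$. ∎

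### C.3 Proof of Corollary 5.3

The problem has the saddle function $y^\top Ax+\sum_jh_j(x_j)-\sum_if_i^*(y_i)$, and each $f_i^*$ is $1/\beta$-strongly convex. In the variables $z=(\sqrt\alpha\,x,\ y/\sqrt\beta)$, Assumption 1 holds with $\mu=1$, and the coupling matrix is $\sqrt{\beta/\alpha}\,A$. Thus $\sum_l\|J_{:l}\|_{2/3}=\sqrt{\beta/\alpha}\,S(A)$.

The point $z^0$ corresponding to $(x^0,y^0)$ minimizes $\Psi$, so we may take $\theta^0=0$. By (5), skew-symmetry and strong convexity,

$$
V_0=\Psi(z^\star)-\Psi(z^0)\le\langle Jz^0,z^0-z^\star\rangle\le\|Jz^0\|\sqrt{2V_0}.
$$

Hence $V_0\le2\|Jz^0\|^2=2(\|A^\top y^0\|^2/\alpha+\beta\|Ax^0\|^2)$. Apply Theorem 5.2 with $T=\log(6/\varepsilon)$. ∎

### C.4 Proof of Corollary 5.4

We use approximate proximal steps, as in Frostig et al. [2015]. Given the current point $x$, let

$$
\hat x=\arg\min_u\Big\{\frac12\|Au-b\|^2+\frac\sigma2\|u-x\|^2\Big\}.
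$$

Then $\hat x-x^\star=\sigma(A^\top A+\sigma I)^{-1}(x-x^\star)$. Working in an eigenbasis of $A^\top A$ gives

$$
\|A(\hat x-x^\star)\|\le\tfrac12\|A(x-x^\star)\|,\qquad \|A(x-\hat x)\|\le\|A(x-x^\star)\|. \tag{18}
$$

Formulate this subproblem as in Appendix C.3, with $\alpha=\sigma$ and $\beta=1$. The Hessian of $\Psi$ is the identity, and $z^\star=(\sqrt\sigma\hat x,\ A\hat x-b)$. Start from $z^0=(\sqrt\sigma x,\ Ax-b)$ and $\theta^0=\nabla\Psi(z^0)$. By (18) and $A^\top A\succeq\sigma I$,

$$
V_0=\tfrac12\|z^0-z^\star\|^2\le\|A(x-\hat x)\|^2\le\|A(x-x^\star)\|^2 .
$$

Theorem 5.2 with $T=\log(48\kappa)$ produces $x^+$ such that

$$
\mathbb E\|A(x^+-\hat x)\|^2\le3\kappa e^{-T}V_0\le\tfrac1{16}\|A(x-x^\star)\|^2 .
$$

Minkowski's inequality and (18) give $\mathbb E\|A(x^+-x^\star)\|^2\le\frac9{16}\|A(x-x^\star)\|^2$. Repeating this step $O(\log(2/\varepsilon))$ times proves the claim. ∎

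## D Analysis for Matrix Games

### D.1 Proof of Lemma 6.1

Write $H=H(z_l,m_e)$. By (12), the right-hand side of (8) is at least $\mu w_eH/3$.

The second lower bound on $r_e$ gives $|\delta_e/r_e|\le2\mu/3$, so (14) applies with $\lambda=2\mu/3$. Also, $(z_l-m_e)^2\le2(z_l+m_e)H$. The first term of (8) is therefore at most

$$
\frac{3z_k\delta_e^2}{2\mu r_e^2}\le\frac{3J_{kl}^2z_k(z_l+m_e)H}{\mu r_e^2}\le\frac{\mu w_eH}6,
$$

where the last step uses the third lower bound on $r_e$. By (11) and the first lower bound on $r_e$, the second term of (8) is also at most $\mu w_eH/6$. ∎

### D.2 Proof of Theorem 6.2

Since $z^\circ\in U$, we have $\mathrm{Gap}\ge0$ on $[0,1]^N$.

**Step 1: Regularization.** Set

$$
\Theta=4\log N+2,\qquad \mu=\frac\varepsilon{2\Theta},\qquad \eta=\frac\mu{N^2L},\qquad T=\log\frac{12\Theta N^3L^2}{\varepsilon^2}.
$$

Then $\eta\le1/N$, and $\Theta$, $T$ and $\log(1/\eta)$ are all $O(\ell)$. Use the entropy kernel with

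$$
\Psi(z)=\langle q,z\rangle+\mu R(z)\ \text{ on }[\eta,1]^N,\qquad R(z)=\sum_kD(z_k,1/N),
$$

and let $z^\star$ solve (5).

The function $G$ is antisymmetric. On $[0,1]^N$, it is $NL$-Lipschitz in each argument with respect to the $\ell_1$ norm.

For $u\in U$, put $u^\eta_k=\max\{u_k,\eta\}$. We have $D(a,1/N)\le1/N$ for $a\le1/N$, and $D(a,1/N)\le a\log N$ for $1/N<a\le1$. Hence $R(u^\eta)\le\Theta-1$.

Evaluating (5) at $u^\eta$ gives $G(z^\star,u^\eta)+\mu R(z^\star)\le\mu(\Theta-1)$. Replacing $u^\eta$ by $u$ costs at most $N^2L\eta=\mu$. Thus

$$
G(z^\star,u)+\mu R(z^\star)\le\mu\Theta\qquad\text{for all }u\in U.
$$

Since $R\ge0$, this bounds $\mathrm{Gap}(z^\star)$. Taking $u=z^\circ$ bounds $R(z^\star)$, and then (11) and (13) bound the mass:

$$
\mathrm{Gap}(z^\star)\le\frac\varepsilon2,\qquad R(z^\star)\le\Theta,\qquad \|z^\star\|_1\le2+2\Theta\le3\Theta. \tag{19}
$$

Start from $z^0=\mathbf 1/N$ and $\theta^0=q$. Then $V_0=\mu R(z^\star)\le\mu\Theta$.

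**Step 2: Weights.** Let $K=\lceil\log_2N\rceil$. In time $O((N+|E|)K)$, compute

$$
\Lambda=\|M^K\mathbf 1\|_\infty^{1/K},\qquad p=\sum_{j=0}^{K-1}(M/\Lambda)^j\mathbf 1 .
$$

The matrix $M$ is nonzero, symmetric and nonnegative. Hence $p\ge\mathbf 1$ and $0<\Lambda\le N^{1/(2K)}\|M\|\le\sqrt2\|M\|$. Moreover, coordinatewise,

$$
Mp/\Lambda=p-\mathbf 1+(M/\Lambda)^K\mathbf 1\le p .
$$

For $e=(k,l)$, define

$$
\pi_e=\frac{M_{kl}\,p_k}{\Lambda p_l},\qquad
w_e=\frac12\Big(\pi_e+\frac1{h\nu_e}\Big),\qquad h=1+\log N .
$$

Over the entries with a given source, each of $\pi_e$ and $1/(h\nu_e)$ sums to at most one. So (6) holds.

We also have $\pi_e\pi_{e'}=M_{kl}^2/\Lambda^2$. Since $\pi_{e'}\le1$, this implies $\pi_e\ge M_{kl}^2/\Lambda^2$. Using $M_{kl}\ge|J_{kl}|\sqrt{\nu_e}$, we obtain

$$
2\sqrt{w_ew_{e'}}\ge\frac{M_{kl}}\Lambda,\qquad
\frac{|J_{kl}|}{\sqrt{w_e}}\le\sqrt{2h}\,M_{kl},\qquad
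w_e\ge\sqrt{\frac{\pi_e}{h\nu_e}}\ge\frac{|J_{kl}|}{\Lambda\sqrt h}. \tag{20}
$$

**Step 3: Rates.** Let $\hat z_k$ be the smallest integer power of two that is at least $z_k$, so that $z_k\le\hat z_k\le2z_k$. Set

$$
r_e=r_0+\xi\big[w_e(\hat z_l+m_e)+w_{e'}\hat z_k\big],\qquad
r_0=10+8\log\frac1\eta,\qquad \xi=\frac{6\Lambda\sqrt h}\mu. \tag{21}
$$

These rates are bounded, and they meet the first requirement of Lemma 6.1. The last inequality in (20) gives

$$
r_e\ge\xi w_e(z_l+m_e)\ge\frac{6|J_{kl}|\,|z_l-m_e|}\mu,
$$

which is the second requirement. The arithmetic–geometric mean inequality and the first two inequalities in (20) give the third:

$$
r_e\ge2\xi\sqrt{w_ew_{e'}z_k(z_l+m_e)}
\ge\frac{6\sqrt h\,M_{kl}}\mu\sqrt{z_k(z_l+m_e)}
\ge\frac{|J_{kl}|}\mu\sqrt{\frac{18z_k(z_l+m_e)}{w_e}}.
$$

Theorem 4.1 therefore applies, and

$$
\mathbb E\Big[2\sum_kD(z_k^\star,z_k(t))+\sum_{e=(k,l)}w_eD(z_l^\star,m_e(t))\Big]\le3\Theta e^{-t}. \tag{22}
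$$

**Step 4: Accuracy.** On $[\eta,1]$, we have $2D(a,b)\ge(a-b)^2$. By (19), (22) and the Lipschitz property of $G$,

$$
\mathbb E\,\mathrm{Gap}(z(T))\le\frac\varepsilon2+N^{3/2}L\sqrt{3\Theta e^{-T}}=\varepsilon .
$$

**Step 5: Number of updates.** Combine (6), (11), (13), (19) and (22). At every time,

$$
\mathbb E\|z\|_1\le2\|z^\star\|_1+3\Theta\le9\Theta,\qquad
\mathbb E\sum_ew_em_e\le2\|z^\star\|_1+6\Theta\le12\Theta .
$$

Sum (21) and apply (6) to both the entries and their reversals:

$$
\mathbb E\sum_er_e\le r_0|E|+\xi\,\mathbb E\Big[\sum_ew_em_e+4\|z\|_1\Big]\le r_0|E|+48\xi\Theta .
$$

The expected number of updates by time $T$ is thus $O(|E|\ell^2+\|M\|\ell^{7/2}/\varepsilon)$.

**Step 6: Exact simulation.** Solving (7) shows that $z_l(t)$ is the projection onto $[\eta,1]$ of

$$
\exp\left(\frac{(\theta_l(t)-q_l)/\mu-\log N-\frac13\sum_kw_{(k,l)}\log m_{(k,l)}}{1-W_l/3}\right).
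$$

Between updates that touch $l$, the exponent has the form $c_1+c_2e^{-t}$, so $z_l(t)$ is monotone. Consequently, $\hat z_l(t)$ has $O(\log(1/\eta))$ constant pieces, and each breakpoint can be computed in $O(1)$ time.

We realize (21) with two kinds of random clocks.

- Each entry $e$ has a clock of rate $r_0+\xi w_em_e$. When it rings, update $e$.
- Each coordinate $l$ has a clock of rate $2\xi W_l\hat z_l(t)$. When it rings, draw an entry $e$ with source $l$ with probability $w_e/W_l$. Then update either $e$ or $e'$, each with probability $1/2$.

The entry $e=(k,l)$ receives rate $\xi w_e\hat z_l$ from coordinate $l$, and rate $\xi w_{e'}\hat z_k$ from coordinate $k$. Together with its own clock, this is exactly (21).

An update of $e=(k,l)$ affects only the clocks of $e$, $k$ and $l$. We redraw each of their next ringing times by equating its integrated rate to a fresh standard exponential variable. This is exact by memorylessness. It takes $O(\ell)$ time because the rates have $O(\ell)$ constant pieces.

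We keep all ringing times in a priority queue. The distributions $w_e/W_l$ are fixed and use alias tables. Thus each update takes $O(\ell)$ time, and initialization takes $O((N+|E|)\ell)$ time. Step 5 now gives the stated running time. ∎

### D.3 Proof of Corollary 6.3

Apply Theorem 6.2 to the Lagrangian $\mathcal G(x,y)=c^\top x+y^\top(Ax-b)$ in the variables $x/(2R_x)$ and $y/(2R_y)$. The coupling matrix becomes $4R_xR_yA$, and the rescaled optimal pair serves as $z^\circ$. For all $x,y\ge0$,

$$
\mathcal G(x^\circ,y)\le\mathrm{OPT}\le\mathcal G(x,y^\circ).
$$

The comparator $(x^\circ,0)$ gives $c^\top x-\mathrm{OPT}\le\mathrm{Gap}$. Let $\mathbf e_i$ be the $i$-th basis vector. The comparator $(x^\circ,y^\circ+R_y\mathbf e_i)$ gives $R_y(Ax-b)_i\le\mathrm{Gap}$. Both comparators lie in $U$ after rescaling. Taking expectations finishes the proof. ∎

### D.4 Proof of Theorem 6.4

The algorithm runs in phases. Each phase begins with numbers $v$ and $\gamma$ such that $|v-v^\star|\le\gamma$. Initially, $v=0$ and $\gamma=\|A\|_{\max}$.

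**The subproblem.** Put $\omega(a)=v-2\gamma+4\gamma a$. As $a$ ranges over $[0,1]$, the values $\omega(a)$ cover $[v^\star-\gamma,v^\star+\gamma]$. Write $X=\sum_{j=1}^dx_j$ and $Y=\sum_{i=1}^ny_i$. Give each player one extra variable, and define

$$
\mathcal G(x,x_0;y,y_0)=y^\top Ax+\omega(x_0)(1-Y)+\omega(y_0)(1-X),
$$

with all variables in $[0,1]$. Up to an additive constant, this payoff has the form of Section 6.1, with coupling matrix

$$
\begin{pmatrix}A&-4\gamma\mathbf 1\\-4\gamma\mathbf 1^\top&0\end{pmatrix}.
$$

Let $(x^\circ,y^\circ)$ be an equilibrium of (1), and choose $\omega(x_0^\circ)=\omega(y_0^\circ)=v^\star$. The resulting point $z^\circ$ lies in $U$. Since $Ax^\circ\le v^\star\mathbf 1$ and $A^\top y^\circ\ge v^\star\mathbf 1$,

$$
\mathcal G(x^\circ,x_0^\circ;y,y_0)\le v^\star\le\mathcal G(x,x_0;y^\circ,y_0^\circ). \tag{23}
$$

So the hypothesis of Theorem 6.2 holds. Both $|v|$ and $\gamma$ will remain at most $\|A\|_{\max}$, so we may take $L=4\|A\|_{\max}$.

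Keep the numbering (4) for the entries of $A$, and number each new entry last in its original row or column. Within the new row and column, use any order. There are $n+d$ new entries, and each has weighted magnitude at most $4\gamma\sqrt{n+d+1}$. Bounding their contribution by its Frobenius norm gives

$$
\|M\|\le\|B\|+4\gamma(n+d+1).
$$

Run Theorem 6.2 with accuracy $\gamma/8$. Since $n+d\le2\,\mathrm{nnz}(A)$, its expected cost is $\tilde O(\mathrm{nnz}(A)+\|B\|/\gamma)$. By Markov's inequality, the output $z=(x,x_0,y,y_0)$ satisfies $\mathrm{Gap}(z)\le\gamma/4$ with probability at least $1/2$.

**Normalization.** Suppose $\mathrm{Gap}(z)\le\gamma/4$. For $y'\in\Delta_n$ and $y_0'\in[0,1]$, the point $(x^\circ,x_0^\circ,y',y_0')$ lies in $U$. With (23), this gives

$$
y'^\top Ax+\omega(y_0')(1-X)\le v^\star+\frac\gamma4. \tag{24}
$$

First take $y'=y^\circ$ and $\omega(y_0')=v^\star\pm\gamma$. Since $y^{\circ\top}Ax\ge v^\star X$, we get $|1-X|\le1/4$.

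Next take $y'=\mathbf e_i$ and $\omega(y_0')=v^\star$. We get $(Ax)_i\le v^\star X+\gamma/4$. Hence

$$
\max_i(Ax/X)_i\le v^\star+\frac\gamma3 .
$$

In the same way, the comparators $(x',x_0',y^\circ,y_0^\circ)$ with $x'\in\Delta_d$ give

$$
y^\top Ax'+\omega(x_0')(1-Y)\ge v^\star-\frac\gamma4 .
$$

It follows that $|1-Y|\le1/4$ and $\min_j(A^\top y/Y)_j\ge v^\star-\gamma/3$. Thus $(x/X,y/Y)$ is a $\gamma$-equilibrium.

**Verification and total cost.** The output of each run is strictly positive, so it can always be normalized. In $O(\mathrm{nnz}(A))$ time, compute

$$
v_+=\max_i(Ax/X)_i,\qquad v_-=\min_j(A^\top y/Y)_j .
$$

These numbers satisfy $v_-\le v^\star\le v_+$ and have magnitude at most $\|A\|_{\max}$. Repeat with fresh randomness until $v_+-v_-\le\gamma$. Each run succeeds with probability at least $1/2$. By Wald's identity, the phase has expected cost $\tilde O(\mathrm{nnz}(A)+\|B\|/\gamma)$.

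If $\gamma\le\varepsilon$, return the verified pair. Otherwise, set $v=(v_++v_-)/2$ and halve $\gamma$. This preserves $|v-v^\star|\le\gamma$.

There are $O(\log(2\|A\|_{\max}/\varepsilon))$ phases, and the values $1/\gamma$ sum to at most $4/\varepsilon$. The total expected time is therefore $\tilde O(\mathrm{nnz}(A)+\|B\|/\varepsilon)$. ∎
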